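Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 62L20, 60F15

# ON THE SIGNAL NEEDED FOR THE ALMOST SURE CONVERGENCE OF A STOCHASTIC APPROXIMATION PROCEDURE

Suppose that responses in a Hilbert space have a known bound on their conditional fourth moments, and that their conditional means satisfy a sign condition about an unknown point. We construct a procedure which converges almost surely. Its limit is the unknown point if a non-random lower bound on the accumulated signal infinitely often exceeds the iterated logarithm bound for the responses by a fixed factor greater than one. For responses ±1 no estimator improves on this threshold. For responses on the vertices of a simplex, a convergent procedure can enforce any prescribed almost sure law of pure noise. For bounded real responses, any family of non-random lower bounds on the signal that permits strongly consistent estimation also permits it by a Robbins–Monro process with randomised predictable gains.

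## 1. Introduction

Robbins and Monro [14] showed how to locate the root of an unknown regression function by moving against each noisy response. Blum [3], Dvoretzky [6] and Burkholder [4] established almost sure convergence for ever wider classes of such schemes, and Evans and Weber [7] dispensed with the regression function altogether. Three of their conditions govern the direction, size and noise of the adjustments, and make the process converge. The fourth asks that the mean adjustments accumulate enough to rule out a wrong limit. It involves the experimenter's gains as well as the responses, and so leaves a basic question open. How much signal must the responses carry if the procedure may be chosen freely?

Later work has mostly addressed other questions. Necessary and sufficient conditions on the noise are known for a given procedure (Wang, Chong and Kulkarni [19]). Laws of the iterated logarithm are known for a fixed regression function with positive slope (Lai and Robbins [12]). In several dimensions a sign condition allows the iterates to cycle. Hsieh, Iutzeler, Malick and Mertikopoulos [10] restore convergence for a fixed Lipschitz function on $\mathbb R^d$, while Feng et al. [9] show that some standard remedies fail when the function varies with time.

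There is also a conflict between converging and responding to weak signals. Muthukumar, Phade and Sahai [13] exhibit it for a class of learning rules in games. For quantile tracking, Angelopoulos, Barber and Bates [1] combine convergence for independent, identically distributed data with a bound of order $n^{1/2+\epsilon}$ on the sum of the responses for arbitrary bounded data.

This paper answers the question above under a sign condition, with no regression model. Theorem 1 gives a threshold for responses in a Hilbert space with bounded conditional fourth moments. Theorem 2 identifies, for categorical responses, exactly which properties of the responses a convergent procedure can guarantee. Theorem 3 gives a necessary and sufficient condition on the signal for bounded real responses. It provides a converse to the theorem of [7] in that setting, and shows that the threshold of Theorem 1 is sharp.

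Several ideas in the proofs are borrowed. The representation of null sets by martingales is due to Ville [16], and acting so as to hold such a martingale down is the defensive forecasting of Vovk, Takemura and Shafer [18]. We weight rival choices by their capital, as Koolen and van Erven [11] do, and we use the rivals of Zinkevich [20]. Our overlapping time windows follow Bartoszyński [2], and our averaging with stored points is in the spirit of Doob's upcrossing strategy. The iterated logarithm was identified by Farrell [8] as the cost of testing the sign of a small fixed mean.

## 2. Notation and Results

Let $\mathbb H$ be a real separable Hilbert space and $\{F_n\}$ an increasing sequence of σ-fields. At stage $n\ge1$ the experimenter chooses a level $X_n\in\mathbb H$ and observes an $F_n$-measurable response $Y_n\in\mathbb H$. A *procedure* is a sequence of Borel maps giving $X_n$ in terms of $Y_1,\dots,Y_{n-1}$. Write

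$$M_n=E(Y_n|F_{n-1}),\qquad S_n=\sum_{t\le n}Y_t,\qquad L_n=(2n\log\log n)^{1/2}\quad(n\ge3).$$

In the following conditions $\theta\in\mathbb H$ and $\sigma\ge0$ are constants, and $\mathcal S$ is a family of non-random sequences $s=\{s_n\}$ in $[0,1]$.

(i) $P(\langle M_n,X_n-\theta\rangle<0\text{ infinitely often})=0$.

(ii) Almost surely, $E(|Y_n|^4|F_{n-1})\le1$ for all $n$, and

$$\limsup n^{-1}\sum_{t\le n}\ \sup_{|u|\le1}E(\langle Y_t,u\rangle^2|F_{t-1})\le\sigma^2 .$$

(iii) For each $\epsilon\in(0,1)$ there is an $s\in\mathcal S$ such that, almost surely,

$$\langle M_n,X_n-\theta\rangle\ge s_n|X_n-\theta|\quad\text{whenever}\quad\epsilon<|X_n-\theta|<1/\epsilon .$$

Put $\ell(s)=\limsup\,(s_1+\dots+s_n)/L_n$.

**THEOREM 1.** *There is a procedure, depending only on $\mathbb H$, for which conditions (i) and (ii) imply the following with probability one.*

*(a) $X_n$ converges in norm to a limit $X$.*

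*(b) $\limsup|S_n|/L_n\le\sigma$, and for every $z\in\mathbb H$*

$$\limsup L_n^{-1}\sum_{t\le n}\langle Y_t,X_t-z\rangle\le\sigma|X-z| .$$

*(c) If (iii) also holds with $\mathcal S=\{s:\ell(s)>\sigma\}$, then $X=\theta$.*

Condition (i) is the vector form of the sign condition of [7], except that it is also imposed near $\theta$. It allows the mean response to vanish, to be discontinuous in the level, and to depend on the whole past. In (ii) any known bound on the fourth moments can be scaled to one, and $\sigma$ need not be known. Condition (iii) measures the signal. The classical assumptions make $s_n$ a positive constant, whereas (c) allows the signal to disappear for arbitrarily long periods.

Non-random gains with $\sum a_n^2<\infty$ cannot achieve (c), even on the line. Let $q_k=\sum_{2^k<n\le2^{k+1}}a_n^2$ and choose an infinite set of $k$ over which $\sum(kq_k)^{1/2}<\infty$. Put $s_n=(k2^{-k})^{1/2}$ on these blocks and $s_n=0$ elsewhere. The partial sums of $s$ are infinitely often of order $(n\log n)^{1/2}$, yet $\sum a_ns_n<\infty$. With such a signal the expected displacement of the Robbins–Monro process is bounded independently of $\theta$.

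By (b), the responses can be made to obey the same upper bound as pure noise. For categorical responses this is true of every almost sure law. Let $y_0,\dots,y_d$ be the vertices of a simplex in $\mathbb R^d$ with $0$ in its interior. There is a unique distribution $\pi$ on these points with mean zero. Let $P_\pi$ be the law of an independent sequence with this distribution.

**THEOREM 2.** *Let $\mathbb H=\mathbb R^d$ and let the responses take values in $\{y_0,\dots,y_d\}$. For a Borel set $B$ of response sequences the following are equivalent.*

*(a) $P_\pi(B)=1$.*

*(b) There is a procedure for which condition (i) implies that, almost surely, $X_n$ converges and $\{Y_n\}\in B$.*

The procedure depends on $B$, but $B$ may combine countably many laws, such as Strassen's law and the normality of the sequence. For quantiles of bounded data the law can be enforced without any probabilistic assumption.

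**COROLLARY.** *Let $0<\pi<1$ and let $B$ be a Borel set of 0–1 sequences having probability one for Bernoulli$(\pi)$ trials. There is a rule choosing $X_n$ from the indicators $I_t=1\{W_t\le X_t\}$, $t<n$, such that $\{I_n\}\in B$ for every sequence $\{W_n\}$ in $[0,1]$. Moreover $X_n$ converges almost surely whenever $\{W_n\}$ is adapted and $P(W_n\le\theta|F_{n-1})=\pi$ for some constant $\theta$ and all $n$.*

Without convergence such laws can be met by useless rules that jump between extreme levels; compare Davis [5].

For the last result we allow *randomised* procedures. After seeing $Y_n$ the experimenter draws a fresh independent uniform variable $u_n$, which is included in $F_n$ and may be used thereafter. Let $P_0$ be the law of a sequence of independent fair signs.

**THEOREM 3.** *Let $\mathbb H=\mathbb R$, let the responses satisfy $|Y_n|\le1$, and allow randomised procedures. For any family $\mathcal S$ the following are equivalent.*

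*(a) There are a procedure and estimators $\hat\theta_n$ such that, for every $\theta$, conditions (i) and (iii) imply $\hat\theta_n\to\theta$ almost surely.*

*(b) There is a Borel set $N$ with $P_0(N)=0$ which almost surely contains every random sequence of signs $\{\eta_n\}$ satisfying, for some $s\in\mathcal S$,*

$$E(\eta_n|\eta_1,\dots,\eta_{n-1})\ge s_n\quad\text{for all }n .$$

*(c) There are gains $a_n\ge0$, determined by the data before stage $n$ and satisfying $\sum a_n^2\le1$, for which the process $X_1=0$, $X_{n+1}=X_n-a_nY_n$ has the following property. For every $\theta$, conditions (i) and (iii) imply $X_n\to\theta$ almost surely.*

*These statements fail for $\mathcal S=\{s:\ell(s)\ge1\}$, even if only responses $\pm1$ are admitted in (a).*

With $V_n=a_nY_n$, the process $X_n-\theta$ in (c) satisfies the four conditions of [7], the conditioning being on $\{F_n\}$. So in this setting, whatever can be found by any method can be found by a process of the kind treated there. Responses $\pm1$ have $\sigma=1$, so the last assertion shows that the strict inequality in Theorem 1(c) cannot be relaxed.

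Theorems 1 and 2 rest on one Lemma, for which we need some terminology. Let $b_n\ge1$ be constants and suppose $|Y_n|\le b_n$. Our procedure carries a *centre* $C_n$, a Borel function of $Y_1,\dots,Y_{n-1}$ with $|X_n-C_n|\le1$.

A *test* with horizon $T<\infty$ names $\alpha_n\ge0$ and $h_n\in\mathbb H$ as Borel functions of $Y_1,\dots,Y_{n-1}$ and $C_n$. We require that $(\alpha_n+|h_n|)b_n\le\frac12$ and that both vanish for $n>T$. A *scheme* consists of a constant $c\in(0,1]$, a sequence of tests $(\alpha^k,h^k)$, and numbers $p_k>0$ with $\sum p_k<\infty$. The *capital* of its $k$-th test is

$$K_n^k=p_k\prod_{t\le n}\Big(1+\langle\alpha^k_t(X_t-C_t)+h_t^k,\,Y_t\rangle-c|h^k_t|^2\Big).\tag{1}$$

Each factor lies in $[\frac14,\frac32]$.

We will use the theorem of Robbins and Siegmund [15]. Suppose $R_n\ge0$ is adapted, $d_n,e_n,f_n\ge0$ are $F_{n-1}$-measurable, $\sum(d_n+e_n)<\infty$ almost surely, and

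$$E(R_n|F_{n-1})\le(1+d_n)R_{n-1}+e_n-f_n .$$

Then almost surely $R_n$ has a finite limit and $\sum f_n<\infty$.

**LEMMA.** *Given countably many schemes, there is a procedure with the following property. Suppose that $|Y_n|\le b_n$, that $E(|Y_n|^2|F_{n-1})\le1$, and that for some $\theta$, almost surely,*

$$\langle M_n,X_n-\theta\rangle\ge-|X_n-\theta|/n\quad\text{for all large }n.\tag{2}$$

*Then almost surely $X_n$ and $C_n$ converge in norm to the same limit and, in every scheme, $\sup_nK_n^k\to0$ as $k\to\infty$.*

**Proof.** We first arrange the tests of each scheme in groups. Put $t_0=0$ and $t_1=1$. Choose strictly increasing integers $k_i$ and $t_i$, in the order $k_1,k_2,t_2,k_3,t_3,\dots$, so that

$$2^{t_{i-1}}\sum_{k\ge k_i}p_k\le2^{-i}$$

and $t_{i+1}$ exceeds the horizons of all tests with $k<k_{i+1}$. Group $i$ consists of the tests with $k_i\le k<k_{i+1}$. Its total capital $G^i_n$ is at most $2^{-i}$ for $n\le t_{i-1}$, and is constant for $n\ge t_{i+1}$.

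Number the schemes $m=1,2,\dots$ and let $c_m$ be their constants. For each $m$, each $l\ge1$ and each $i\ge m+l$ we set up an *account* for group $i$ of scheme $m$, with weight $\beta=c_m2^{-m-l-1}$. Let $\tau$ be the first $t\ge t_{i-1}$ at which $G^i_t\ge1/l$ or $t=t_{i+1}$. The account is *open* at stage $n$ if $t_{i-1}<n\le\tau$, which is known before that stage. Its *value* at time $n$ is $\beta2^{-i}$ if $n<t_{i-1}$, and $\beta G^i_{\min(n,\tau)}$ otherwise. Let $\Gamma_n\ge0$ be the total value of all accounts. Then $\Gamma_0<\infty$.

Write $\sum^*$ for the finite sum over the accounts open at stage $n$ and over the tests in their groups. Suppressing indices, put

$$A_n=\sum{}^*\beta K_{n-1}\alpha_n,\qquad H_n=\sum{}^*\beta K_{n-1}h_n,$$

$$w_n=\Big(\sum{}^*\beta cK_{n-1}|h_n|^2\Big)^{1/2},\qquad D_n=\sum{}^*\beta K_{n-1}/c .$$

For each pair $(m,l)$ at most two accounts are open, and each has $G^i_{n-1}<1$. This pair therefore contributes at most $2^{-m-l}$ to $D_n$, so $D_n\le1$. By the Cauchy–Schwarz inequality $|H_n|\le D_n^{1/2}w_n$. Define

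$$X_n=C_n-H_n/(w_n+A_n),$$

with $X_n=C_n$ if $w_n=0$. Then

$$|X_n-C_n|\le D_n^{1/2}\le1,\qquad A_n(X_n-C_n)+H_n=w_n(C_n-X_n).\tag{3}$$

An account that is not open cannot gain value. Hence (1) and (3) give

$$\Gamma_n\le\Gamma_{n-1}+w_n\langle C_n-X_n,Y_n\rangle-w_n^2 .\tag{4}$$

Next we define the centres. Start with $C_1=0$ and with stored points $Q^1=Q^2=\dots=0$. After observing $Y_n$ put

$$C'_n=C_n-w_nY_n .$$

If $|C_n'-Q^j|\le1/j$ for all $j\le n$, let $C_{n+1}=C_n'$. Otherwise take the least $j$ for which this fails, and let both $C_{n+1}$ and the new $Q^j$ equal

$$(C_n'+2^{-j}Q^j)/(1+2^{-j}) .$$

Whatever $\theta$ may be, this averaging lowers $\frac12|C-\theta|^2+\frac12\sum_j2^{-j}|Q^j-\theta|^2$ by

$$\delta_n=\frac{2^{-j}|C_n'-Q^j|^2}{2(1+2^{-j})}\ \ge\ \max\Big(2^{-j-2}j^{-2},\ \tfrac12|C_{n+1}-C'_n|^2\Big).\tag{5}$$

Put $\delta_n=0$ if there is no averaging. This completes the description of the procedure.

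With the stored points as they stand after stage $n$, let

$$U_n=\Gamma_n+\tfrac12|C_{n+1}-\theta|^2+\tfrac12\sum_j2^{-j}|Q^j-\theta|^2 .$$

Expanding $|C_n'-\theta|^2$ and using (4),

$$U_n+\delta_n\le U_{n-1}-w_n\langle X_n-\theta,Y_n\rangle-w_n^2+\tfrac12w_n^2|Y_n|^2 .$$

Let $e_n=w_n\big(-\langle M_n,X_n-\theta\rangle-|X_n-\theta|/n\big)^+$, which by (2) is eventually zero. Since $|X_n-\theta|^2\le4U_{n-1}+2$,

$$\begin{aligned}E(U_n+\delta_n|F_{n-1})&\le U_{n-1}+e_n+w_n|X_n-\theta|/n-\tfrac12w_n^2\\&\le(1+2n^{-2})U_{n-1}+e_n+n^{-2}.\end{aligned}\tag{6}$$

Apply the Robbins–Siegmund theorem to $U_n+\sum_{t\le n}\delta_t$. Almost surely,

$$\sup_n\Gamma_n<\infty\quad\text{and}\quad\sum\delta_n<\infty .$$

By (5), each stored point takes part in only finitely many averagings. Fix $j$. Once $n\ge j$ and none of $Q^1,\dots,Q^j$ is used again, $C_n'$ remains within $1/j$ of the fixed point $Q^j$. Thus $\{C_n'\}$ is Cauchy, and by (5) $C_n$ has the same limit.

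Finally fix $m$ and $l$, and let $i\ge m+l$, so that $2^{-i}<1/l$. If $\sup_nG^i_n\ge1/l$, the corresponding account retains a value of at least $\beta/l$ for ever after. As $\Gamma_n$ is bounded, this happens for only finitely many $i$. Hence $\sup_nG_n^i\to0$ as $i\to\infty$ in every scheme, which proves the assertion about the capitals.

It also follows that the contribution of each pair $(m,l)$ to $D_n$ tends to zero. By dominated convergence $D_n\to0$, and (3) gives $X_n-C_n\to0$. ∎

**Proof of Theorem 1.** Let $b_n=n^{1/3}$, $\bar Y_n=Y_n1\{|Y_n|\le b_n\}$ and $\bar M_n=E(\bar Y_n|F_{n-1})$. By (ii), $P(\bar Y_n\ne Y_n)\le n^{-4/3}$, so $\bar Y_n=Y_n$ eventually. Also $|\bar M_n-M_n|\le1/n$. The truncated responses therefore satisfy the hypotheses of the Lemma. We apply its procedure to them, with the following schemes.

Take $q$ in a countable dense subset of $\mathbb H$, and positive rationals $r,v,\epsilon$ with $\epsilon<1$. Let $\Pi$ be the projection on the closed ball with centre $q$ and radius $r$. Define rival levels by

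$$R_1=q,\qquad R_{n+1}=\Pi(R_n-n^{-1/2}\bar Y_n).$$

The scheme $(q,r,v,\epsilon)$ has $c=\epsilon$ and $p_k=k^{-1-\epsilon}$. Its $k$-th test has horizon $T_k=\lceil(1+\epsilon)^k\rceil$. For $n\le T_k$ it names

$$\alpha_n=\lambda_k1\{|C_n-q|\le r\},\qquad h_n=\alpha_n(C_n-R_n),\qquad\text{where }\lambda_k=L_{T_k}/(vT_k).$$

Since $\lambda_kT_k^{1/3}\to0$, these are admissible tests once finitely many $k$ are discarded. Part (a) now follows from the Lemma.

To prove (b), note that for $|z-q|\le r$,

$$2\langle\bar Y_t,R_t-z\rangle\le t^{1/2}\big(|R_t-z|^2-|R_{t+1}-z|^2\big)+t^{-1/2}|\bar Y_t|^2 .$$

The strong law for martingale differences with bounded variances gives $\sum_{t\le n}|\bar Y_t|^2=O(n)$. Summing, we obtain

$$\sup_{|z-q|\le r}\ \sum_{t\le n}\langle\bar Y_t,R_t-z\rangle\le O(n^{1/2})\quad\text{almost surely}.\tag{7}$$

Put $\xi_t=\langle\bar Y_t,X_t-R_t\rangle1\{|C_t-q|\le r\}$, so that $|\xi_t|\le(1+2r)|\bar Y_t|$. The same strong law and (ii) give

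$$\limsup n^{-1}\sum_{t\le n}\xi_t^2\le\sigma^2(r+|X-q|)^2 .$$

Consider a sample point at which $v>\sigma(r+|X-q|)$. For $t\le T_k$ the $t$-th factor in (1) is at least $1+\lambda_k\xi_t-4\epsilon r^2\lambda_k^2$, and $\max_{t\le T_k}|\lambda_k\xi_t|\to0$. For small $|x|$ and small $y\ge0$,

$$\log(1+x-y)\ge x-\tfrac12(1+\epsilon)x^2-2y .$$

By the Lemma $\sup_nK^k_n\le1$ for large $k$. For such $k$ and all $n\le T_k$ it follows that

$$\sum_{t\le n}\xi_t\le\frac{(1+\epsilon)\log k}{\lambda_k}+\frac{1+\epsilon}2\lambda_kv^2T_k+8\epsilon r^2\lambda_kT_k .\tag{8}$$

Since $\log k\sim L_{T_k}^2/(2T_k)$, the right side is

$$\big((1+\epsilon)v+8\epsilon r^2/v+o(1)\big)L_{T_k}.$$

Use this for $T_{k-1}<n\le T_k$, noting that $L_{T_k}/L_{T_{k-1}}\to(1+\epsilon)^{1/2}$. Letting $\epsilon$ and then $v$ decrease through the rationals, we find

$$\limsup L_n^{-1}\sum_{t\le n}\xi_t\le\sigma(r+|X-q|).\tag{9}$$

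Almost surely (7) and (9) hold for all $q$ and $r$ together. Given $\rho\ge0$, choose $r>\rho+|X-q|$. Then the indicator in $\xi_t$ is eventually one, and the ball about $q$ contains the ball of radius $\rho$ about $X$. Add (7) and (9), and let $q\to X$ and $r\to\rho$. This gives

$$\limsup L_n^{-1}\Big(\sum_{t\le n}\langle Y_t,X_t-X\rangle+\rho|S_n|\Big)\le\sigma\rho\quad\text{for all }\rho\ge0.\tag{10}$$

Taking $\rho=|X-z|$ proves the second statement in (b).

For the first statement we need a lower bound on the sum in (10). Let

$$\zeta_t=\langle\bar M_t-\bar Y_t,X_t-\theta\rangle1\{|X_t-\theta|\le r\}.$$

For large $k$, the process $p_k\prod_{t\le n}(1+\lambda_k\zeta_t)$, $n\le T_k$, is a positive martingale, so it reaches one with probability at most $p_k$. By the Borel–Cantelli lemma the calculation (8) applies to $\zeta_t$, with any $v>r$. It yields $\limsup L_n^{-1}\sum_{t\le n}\zeta_t\le r$.

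Take $r>|X-\theta|$. Since $\langle\bar M_t,X_t-\theta\rangle\ge-r/t$ eventually,

$$\sum_{t\le n}\langle Y_t,X_t-X\rangle\ge-(r+o(1))L_n-r|S_n| .$$

Together with (10), this gives $(\rho-r)\limsup|S_n|/L_n\le\sigma\rho+r$ for every $\rho>r$. Letting $\rho\to\infty$ completes the proof of (b).

For (c), fix $\epsilon$ and take $s$ as in (iii). The martingale

$$\sum_{t\le n}\langle Y_t-M_t,X_t-\theta\rangle1\{|X_t-\theta|<1/\epsilon\}$$

has variance at most $n/\epsilon^2=o(L_n^2)$. Hence there is a non-random sequence of times along which it is almost surely $o(L_n)$, while $\sum_{t\le n}s_t/L_n\to\ell(s)$. On the event $\{\epsilon<|X-\theta|<1/\epsilon\}$, condition (iii) then gives

$$\limsup L_n^{-1}\sum_{t\le n}\langle Y_t,X_t-\theta\rangle\ge\ell(s)|X-\theta|>\sigma|X-\theta|$$

almost surely. By (b) this event has probability zero. Let $\epsilon$ decrease to zero along a sequence. ∎

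**Proof of Theorem 2.** Independent responses with distribution $\pi$ satisfy (i) for every procedure, so (b) implies (a).

Assume (a), and scale the responses so that $|y_i|\le1$. For each $j$, cover the complement of $B$ by disjoint cylinders of total probability at most $2^{-j}$. List all these cylinders in one sequence, keeping repetitions. Discard finitely many, and cut the rest into consecutive finite groups whose unions $N_k$ satisfy $P_\pi(N_k)\le4^{-k}$. Every sequence outside $B$ lies in infinitely many $N_k$. Each $N_k$ depends on the first $T_k$ coordinates only, for some finite $T_k$.

Fix $k$ and let

$$J_n=4^{-k}+P_\pi(N_k|Y_1,\dots,Y_n).$$

For given earlier responses, write $J_n/J_{n-1}=g(Y_n)^2$, where $g>0$ and $\sum\pi_ig(y_i)^2=1$. Every function on the vertices of a simplex is affine. Thus $g(y)=\bar g+\langle u,y\rangle$ for some vector $u$, where $\bar g=\sum\pi_ig(y_i)$.

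Let $\kappa\in(0,1]$ be the least eigenvalue of the covariance matrix of $\pi$. Then $\bar g^2+\kappa|u|^2\le1$, so

$$|u|\le\kappa^{-1/2}\quad\text{and}\quad\bar g\le1-\tfrac12\kappa|u|^2 .$$

Put $\gamma=\frac12\kappa^{1/2}$, $h_n=\gamma u$ and $\alpha_n=0$. Then $|h_n|\le\frac12$, and

$$g(y)^\gamma\le1+\gamma(g(y)-1)\le1+\langle h_n,y\rangle-\tfrac12\kappa|h_n|^2 .$$

These tests form a scheme with $b_n=1$, $c=\kappa/2$ and $p_k=(2\cdot4^{-k})^{\gamma/2}$. The last display shows that $K^k_n\ge J_n^{\gamma/2}$, and in particular $K^k_{T_k}\ge1$ on $N_k$. By the Lemma, (i) implies that almost surely $X_n$ converges and only finitely many $N_k$ occur. Hence $\{Y_n\}\in B$. ∎

**Proof of the Corollary.** Use the scheme just constructed, with $Y_n=I_n-\pi$, and change the procedure as follows. Call stage $n$ *forced* if $D_n\ge1/32$. At a forced stage put $C_n'=C_n$ and choose $X_n\in\{-1,2\}$ so that $H_nY_n\le0$. This is possible because these two levels determine the response. As every $\alpha_n$ is zero, the bounds on the factors in (1) are unaffected.

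At a forced stage $\Gamma_n\le\Gamma_{n-1}$. Under the stated probabilistic assumption (i) holds, so the final bound in (6) remains valid at every stage. As in the Lemma, $C_n$ converges and $D_n\to0$. Thus only finitely many stages are forced, and $X_n$ converges.

Now let $\{W_n\}$ be arbitrary. If all late stages are forced, then $\Gamma_n$ is bounded and $\sup_nK_n^k\to0$ as before.

Otherwise, let $D_n'$ be the sum defining $D_n$ with $K_n$ in place of $K_{n-1}$. Then $D_n'\le D_n$ at forced stages, and $D_n'\le3/64$ at the infinitely many other stages. Also $D_{n+1}$ exceeds $D_n'$ by at most the contribution of the newly opened accounts. These contributions total at most $1/16$ after a sufficiently late stage. So eventually $D_n'\le7/64<1/8$.

An open account with $l=1$ whose capital reached one would contribute at least $1/8$ to $D_n'$. In either case, therefore, $K^k_{T_k}<1$ for large $k$, and $\{I_n\}\in B$. ∎

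**Proof of Theorem 3.** Clearly (c) implies (a).

Assume (a). Given $\theta$ and a sequence of signs $\eta$, run the procedure on the responses

$$Y_n=\eta_n\,\mathrm{sgn}(X_n-\theta),$$

where $\mathrm{sgn}\,0=1$. Let $N_\theta$ be the Borel set of those $\eta$ for which $\hat\theta_n\to\theta$ for almost all $\{u_n\}$. If $\eta$ is random, independent of $\{u_n\}$, and satisfies the inequality in (b), then (i) and (iii) hold. Hence $\eta\in N_\theta$ almost surely.

If instead $\eta$ has law $P_0$, the joint law of $\{Y_n,u_n\}$ does not depend on $\theta$. Under this law the events $\{\hat\theta_n\to\theta\}$ are disjoint, so one of them has probability zero. For that $\theta$ we have $P_0(N_\theta)=0$. This proves (b), using only responses $\pm1$.

Now assume (b). Enlarge $N$ so that it is invariant under changes of finitely many coordinates; it remains a null set. Choose open sets $O_j\supset N$ with $P_0(O_j)\le2^{-j}$, and put

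$$J_n=1+\sum_jP_0(O_j|\eta_1,\dots,\eta_n).$$

Then $J_n\to\infty$ on $N$. Also $J_n=J_{n-1}(1+h_n\eta_n)$, where $|h_n|<1$ and $h_n$ depends only on $\eta_1,\dots,\eta_{n-1}$.

Let $\tilde Y_n=1$ if $u_n\le(1+Y_n)/2$, and $\tilde Y_n=-1$ otherwise, so that $E(\tilde Y_n|F_{n-1})=M_n$. Define $\eta$ recursively by $\eta_n=\tilde Y_n$ if $h_n>0$, and $\eta_n=1$ if $h_n\le0$. Put

$$v_n=1+\sum_{t\le n}(h_t^+)^2,\qquad a_n'=h_n^+/v_n .$$

Then $\sum(a_n')^2\le\sum(v_{n-1}^{-1}-v_n^{-1})\le1$. Since $\log(1+x)\le x-x^2/4$ for $|x|<1$,

$$\log(J_n/J_0)\le\sum_{t\le n}v_ta'_t\tilde Y_t-(v_n-1)/4 .$$

Suppose $\sum a_n'\tilde Y_n$ converges. If $v_n$ is bounded, the sum on the right converges by Abel's test. If not, it is $o(v_n)$ by Kronecker's lemma. In both cases $J_n$ is bounded. Thus

$$\text{if }\sum a_n'\tilde Y_n\text{ converges, then }\eta\notin N.\tag{11}$$

Define $a_n''$ in the same way from $\{-\tilde Y_n\}$, and let $a_n=(a_n'+a_n'')/2$. Then $\sum a_n^2\le1$.

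Assume (i) and (iii). The Robbins–Siegmund theorem, applied to $(X_n-\theta)^2$, shows that $|X_n-\theta|$ converges and that $\sum a_n|M_n(X_n-\theta)|<\infty$. Since $a_n\to0$, the sequence $X_n$ itself has a limit $X$.

Consider the event $\{\epsilon<X-\theta<1/\epsilon\}$ and take $s$ as in (iii). On this event $\sum a_n'|M_n|<\infty$. The martingale $\sum a_n'(\tilde Y_n-M_n)$ is bounded in $L^2$, so (11) gives $\eta\notin N$ almost surely on the event.

On the other hand, let $\eta_n^*=\eta_n$ when $E(\eta_n|F_{n-1})\ge s_n$, and $\eta^*_n=1$ otherwise. By (b), $\eta^*\in N$ almost surely. On our event $M_n\ge s_n$ eventually, so $\eta$ and $\eta^*$ differ in finitely many places, and $\eta\in N$. The event therefore has probability zero. Hence $P(X>\theta)=0$, and the same argument with $a_n''$ gives $P(X<\theta)=0$. This proves (c).

It remains to show that (b) fails for $\mathcal S=\{s:\ell(s)\ge1\}$. We use the standard device of hiding the signal in a randomly chosen block. Fix $\gamma\in(0,1)$ and an integer $g\ge2$. Let $\Delta_k$ be the set of integers in $(g^{k-1},g^k]$, and for large $k$ put

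$$\mu_k=\gamma\,(2\log k/|\Delta_k|)^{1/2},\qquad\Lambda_k=\prod_{n\in\Delta_k}(1+\mu_k\eta_n).$$

Thus $\Lambda_k$ is the likelihood ratio for independent signs with mean $\mu_k$ on $\Delta_k$, and

$$|\Delta_k|\mu_k/L_{g^k}\to\gamma(1-1/g)^{1/2}.\tag{12}$$

Choose $t\in(0,1]$ with $(1+t)\gamma^2<1$. Under $P_0$ the $\Lambda_k$ are independent with mean one, and

$$E\Lambda_k^{1+t}=\big(1+\tfrac12t(1+t)\mu_k^2+O(\mu_k^4)\big)^{|\Delta_k|}\sim k^{t(1+t)\gamma^2}.$$

The inequality of von Bahr and Esseen [17] states that $E|\sum Z_k|^p\le2\sum E|Z_k|^p$ for independent centred variables and $1\le p\le2$. It gives

$$E\Big|\frac1m\sum_{m<k\le2m}\Lambda_k-1\Big|^{1+t}=O\big(m^{-t+t(1+t)\gamma^2}\big)\to0 .$$

So placing the signal $\mu_k$ on a single block $\Delta_k$, with $k$ uniform on $(m,2m]$, changes the law of the signs arbitrarily little in total variation when $m$ is large.

Do this independently for $i=1,2,\dots$ on disjoint ranges of time, with $\gamma_i\to1$ and $g_i\to\infty$, and put no signal elsewhere. Take $m_i$ so large that the change in total variation is at most $2^{-i-1}$, and the ratio in (12) is within $1/i$ of its limit for $k>m_i$.

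Every realisation $s$ of the resulting signal has $\ell(s)\ge1$. A set $N$ as in (b) would therefore have probability one under the mixture. But the mixture is within $\frac12$ of $P_0$ in total variation, so it gives every $P_0$-null set probability at most $\frac12$. Hence no such $N$ exists. ∎
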